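\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Cb}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Rc}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nbf}[1]{\medskip\noindent\textbf{#1}}

\title{Minimax System Identification under Nonlinear Output Feedback:\\
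Two-Sided Excitation and the Price of Its Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the identification of a partially observed linear system with $n$ states, $m$ inputs and $p$ outputs from one trajectory of length $T$, generated by an unknown nonlinear, time-varying and possibly adaptive policy. Recorded i.i.d.\ Gaussian excitation is added both to the input and to the measurement that the policy receives, and it is disclosed to the policy only after $D$ steps. We give a polynomial-time estimator of the frequency response. For a fixed ratio of effective noise to excitation, its mean-square chordal error is $\tilde O(n(m+p)/T+n/D)$ under sub-Gaussian noise, and $\tilde O(\sqrt{n(m+p)/T}+n/D)$ under any noise of bounded power that depends on the excitation only after its disclosure. Given the noise level, the bounds contain no stability, controllability or observability constants, and the policy enters only through the logarithm of the size of the trajectory. When $n>\lceil\log_2T\rceil$ and the noise is at least as large as the excitation, both rates are minimax optimal up to logarithmic factors, the second one for $p=O(m)$. In the same regime, exciting only the input leaves a worst-case error of order at least $(\log T)^{-3/2}$, even under a linear policy. We apply the results to safe learning with output feedback.
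\end{abstract}

\section{Introduction}

We study the identification of a partially observed linear system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
from one trajectory produced by an unknown policy. The experimenter perturbs the loop at two points:
\begin{equation}\label{eq:policy}
u_t=\pi_t\big(\{y_s-\nu_s\}_{s\le t},\ \{\eta_s,\nu_s\}_{s\le t-D},\ \xi\big)+\eta_t .
\end{equation}
Here $\eta_t$ is the usual input excitation, and $\nu_t$ is a second excitation applied to the measurement before the policy sees it. Both become known to the policy after a \emph{disclosure delay} of $D$ steps. The variable $\xi$ holds any other information that is independent of the excitation. The maps $\pi_t$ are arbitrary, and the system may be unstable.

When the state is measured and the process noise excites every direction, \citet{li2023} proved that least squares with i.i.d.\ input excitation converges at rate $\tilde O(T^{-1/2})$ under every policy that keeps the trajectory bounded. Their motivation was safe learning. Controllers that enforce constraints are nonlinear and change as they learn, so one wants an identification guarantee that does not require an analysis of the controller.

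Hidden states create two obstacles. First, the residual of an input-output model is in general not a martingale difference, so regression on closed-loop data can be biased. The classical remedy is to use the excitation as an instrument. Second, the policy can make that instrument weak, by cancelling the excitation in a frequency band where the system has a resonance. Existing finite-sample analyses restrict the controller or assume that the data are well conditioned \citep{lee2020,lale2020,altawaha2026}.

\medskip
\textit{Questions: can an experiment be informative for every partially observed linear system, whichever policy closes the loop? What is the best possible error, and how does it depend on what the policy knows about the excitation?}

\nbf{Contributions.} We measure the error by the mean square, over frequency, of the chordal distance between the true and the estimated frequency response. The noise is measured by the distance from the data to the noise-free trajectories of the system. Let $s$ be its level and $\sigma\le s$ the level of the Gaussian excitation. For sub-Gaussian noise, a polynomial-time estimator that knows neither $n$, $s$ nor the policy has error
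\begin{equation}\label{eq:law}
\tilde O\left(\frac{s^2}{\sigma^2}\cdot\frac{n(m+p)}{T}+\frac nD\right)
\end{equation}
for every system of order $n$ (Theorem~\ref{thm:main}). The size of the trajectory appears only in logarithms. If only the power of the noise is bounded, the same estimator satisfies \eqref{eq:law} with the first term replaced by its square root. In both cases the noise may depend on the disclosed excitation, but not on the undisclosed one.

For $n>\lceil\log_2T\rceil$, Theorem~\ref{thm:lower} shows that both rates, capped at one, are minimax optimal up to logarithmic factors, the second one when $p\lesssim m$. Thus $n/D$ is the price of letting the policy learn from the data it generates. The theorem also shows that $\nu_t$ cannot be dropped: without it, the worst-case sample complexity is exponential in $n$. Lastly, for stabilizable and detectable systems, a delay logarithmic in $T$ and in the size of the constraint set suffices for an error of $\tilde O(T^{-1/2})$ uniformly in frequency, with constants that depend on a damping parameter (Corollary~\ref{cor:safe}).

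The main idea is that part of the two-sided excitation is invisible to every policy. The projection of $(\eta,\nu)$ onto the trajectories of the unknown system passes through the plant and cancels itself at the measurement. For Gaussian excitation it is independent of everything the policy observes before disclosure. Every closed-loop experiment therefore contains an open-loop one. The estimator extracts it without knowing the subspace in which it lies.

\nbf{Related works.} We discuss identification first, and then the sources of our techniques.

\textit{System identification.} Finite-sample results for partially observed systems mostly concern open-loop data from stable or marginally stable systems \citep{oymak2019,simchowitz2019,sarkar2021,bakshi2023,tsiamis2024}. In closed loop, \citet{lee2020} and \citet{lale2020} treat Gaussian noise and linear control laws. \citet{szentpeteri2023} build confidence regions from instruments. \citet{altawaha2026} use the input excitation as an instrument for stable and unstable systems, and assume that its cross-covariance with the input is well conditioned. \citet{siriya2024} and \citet{musavi2026} study nonlinear systems with a measured state. \citet{tsiamis2021} show that recovering the matrices of an under-excited system can take exponentially many samples, whereas our exponential bound concerns the transfer function and is caused by feedback. To our knowledge, no earlier bound is uniform over both systems and policies in the sense of \eqref{eq:law}.

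\textit{Classical closed-loop identification.} Injecting reference signals on either side of the controller is standard; see \citet{forssell1999} for the asymptotic theory of closed-loop methods. \citet{hansen1989} reduce the problem to an open-loop one when the controller is linear and known. The first term of \eqref{eq:law} is a finite-sample counterpart of the variance formula of \citet{ljung1985}. The chordal distance is the pointwise distance underlying the $\nu$-gap metric \citep{vinnicombe1993}.

\textit{Techniques.} Perturbations that cancel at the measurement are the covert attacks of \citet{smith2015}, and the invariance behind them is related to the parallel projections of \citet{doyle1993}. Private excitation also appears in dynamic watermarking \citep{satchidanandan2017}. Our estimator combines neighboring Fourier coefficients, as in the local polynomial method \citep{pintelon2012}, an instrument criterion in the spirit of \citet{anderson1949}, and the selection rule of \citet{lepski1991}. Obtaining short filters from the trace of a projector is an idea from estimation under shift invariance \citep{ostrovsky2016,ostrovskii2024}. The policies in our lower bounds are noise-shaping filters, as in sigma-delta modulation \citep{gunturk2003}.

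\nbf{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and finite sequences, and spectral for matrices. A star denotes the conjugate transpose. The symbol $\lesssim$ hides absolute constants. A finite sequence $g$ is extended by zero, $g*h$ is convolution, and $\widehat g(\omega)=\sum_tg_te^{-i\omega t}$. Transfer functions have the variable $\zeta$ and act on signals with zero initial conditions. A real random vector $e$ is $s$-sub-Gaussian if $\E\exp(a^\top e)\le \exp(s^2\|a\|^2/2)$ for all $a$. For orthogonal projectors of equal rank we use the identity $\|P-P'\|=\|P(I-P')\|$.

\section{Problem formulation}\label{sec:problem}

Consider \eqref{eq:sys}--\eqref{eq:policy} for $0\le t<T$, with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$ and $n,m,p\ge1$. Let
\[
q=m+p,\qquad z_t=(u_t,y_t),\qquad d_t=(\eta_t,\nu_t).
\]
The learner records the sequences $z$ and $d$. We write $b_z=\|z\|/\sqrt T$ for the realized size of the trajectory.

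\begin{assumption}[Excitation]\label{ass:d}
The vectors $d_t$ are i.i.d.\ $\mathcal N(0,\sigma^2I_q)$ and independent of $\xi$.
\end{assumption}

\begin{assumption}[Disclosure delay]\label{ass:info}
Let $1\le D\le T$ and $\mathcal I_t=(\xi,\{d_s\}_{s\le t-D})$. The maps $\pi_t$ are measurable, $x_0$ is a function of $\xi$, and $(w_t,v_t)$ is a measurable function of $\mathcal I_t$.
\end{assumption}

The true states, inputs and outputs up to time $t-D$ are functions of $\mathcal I_t$, so both the policy and the disturbances may depend on them. Exogenous disturbances can be placed in $\xi$, and the policy may then even know them in advance. The case $D=T$ means that the excitation is never disclosed.

\begin{example}[Safe output feedback]
Output-feedback robust model predictive control \citep{mayne2006} computes its command from the measurements it has received and from its own past commands. It fits \eqref{eq:policy} with $D=T$, and treats $B\eta_t$ and $\nu_t$ as additional disturbances.
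\end{example}

\begin{example}[Adaptive control]
A controller may keep re-estimating the model from the true inputs and outputs and redesigning itself. It fits \eqref{eq:policy} if the data used for learning are at least $D$ steps old. Its feedback from $y_t-\nu_t$ is not delayed.
\end{example}

\begin{example}[Immediate disclosure]
For $D=1$ the state $x_t$ is a function of $\mathcal I_t$. This case contains the policies of \citet{li2023}.
\end{example}

\nbf{The loss.} Let $G(\zeta)=C(\zeta I-A)^{-1}B$. Let $P(\omega)$ be the orthogonal projector onto the graph
\[
\Gc(\omega)=\{(u,G(e^{i\omega})u):u\in\Cb^m\}\subset\Cb^q .
\]
It is a bounded rational function of $e^{i\omega}$, so $P$ and $\Gc$ extend continuously to all $\omega$. For two frequency responses $G$ and $G'$, the \emph{chordal distance} is
\begin{equation}\label{eq:chordal}
\|P-P'\|=\big\|(I+G'G'^*)^{-1/2}(G-G')(I+G^*G)^{-1/2}\big\|.
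\end{equation}
It is comparable to $\|G-G'\|$ where the gains are bounded, and it remains meaningful at poles. The loss of an estimate $\hat P$ is
\[
\Lc(\hat P)=\frac1{2\pi}\int_0^{2\pi}\|\hat P(\omega)-P(\omega)\|^2\,d\omega .
\]

\nbf{The effective noise.} Let $\Bc_H\subset\Cb^{qH}$ be the space of input-output trajectories of length $H$ of the noise-free system, with arbitrary complex inputs and initial state. Let $\Bc_H^0$ be the subspace of those generated with $x_0=x_H=0$. Both spaces are closed under conjugation, and
\begin{equation}\label{eq:dim}
\dim\Bc_H^0\ge mH-n,\qquad \dim\Bc_H^\perp\ge pH-n .
\end{equation}
An element of $\Bc_H^0$ or $\Bc_H^\perp$, shifted within a longer window, belongs to the corresponding space of that window.

The \emph{effective noise} $e\in\R^{qT}$ is the orthogonal projection of $z$ onto $\Bc_T^\perp$, and $\bar e=\|e\|/\sqrt T$. By linearity of \eqref{eq:sys}, $e$ is a fixed linear function of $(w,v)$. We always have $\bar e\le b_z$.

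If $w_t=Bw_t'$, then $e$ is the projection of $(-w'_t,v_t)_t$. It is therefore $s$-sub-Gaussian whenever $(w',v)$ is, for every system. For general process noise the level of $e$ depends on the system. If $A+BF$ is stable, then $e$ is the projection of $(Fx'_t,Cx'_t+v_t)_t$, where $x'_{t+1}=(A+BF)x'_t+w_t$ and $x_0'=0$. So $e$ is again sub-Gaussian whenever $(w,v)$ is, up to a factor that does not depend on $T$.

\section{System identification error bound}\label{sec:upper}

Given $0<\delta<1$, all logarithmic factors are expressed through the observable quantity
\begin{equation}\label{eq:K}
K=\lceil3\log\Gamma\rceil,\qquad \Gamma=\frac{3qT}{\delta}\Big(1+\frac{b_z}\sigma\Big).
\end{equation}

\begin{theorem}[Estimation error bound]\label{thm:main}
Let Assumptions~\ref{ass:d} and~\ref{ass:info} hold. The estimator $\hat P$ of Section~\ref{sec:est} uses only $z,d,\sigma,D,\delta$ and runs in polynomial time. Each of the following holds with probability at least $1-\delta$.
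\begin{enumerate}
\item[(a)] If $e$ is $s$-sub-Gaussian, then
\[
\Lc(\hat P)\lesssim K^5\Big(1+\frac{s^2}{\sigma^2}\Big)\frac{nq}T+K^2\,\frac nD .
\]
\item[(b)] With no further condition on the noise,
\[
\Lc(\hat P)\lesssim K^{5/2}\Big(1+\frac{\bar e}{\sigma}\Big)\sqrt{\frac{nq}T}+K\,\frac nD .
\]
\end{enumerate}
\end{theorem}

The system may have poles on or outside the unit circle, and poles and zeros that nearly cancel. The closed loop need not be stationary or mixing. The trajectory may grow polynomially at the cost of logarithmic factors, although the bounds say nothing when it grows exponentially. Since $\bar e\le b_z$, part (b) needs only a bounded trajectory.

The bounds are vacuous for $D=1$. Section~\ref{sec:lower} shows that this is unavoidable up to logarithmic factors once $n>\lceil\log_2T\rceil$. This does not conflict with \citet{li2023}, where the state is measured and driven by full-rank noise.

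\subsection{The estimator}\label{sec:est}

Let $\Omega=\{2\pi k/T:0\le k<T\}$. A \emph{scale} is a number $H\in\{4,8,16,\dots\}$. For each scale put
\[
L=2KH,\qquad N=\lfloor T/(3L)\rfloor,\qquad \epsilon=12K\sqrt{q/N}.
\]
The scale is \emph{admissible} if $3L\le D$ and $\epsilon\le1/8$. Every scale below an admissible one is admissible.

Fix $\omega\in\Omega$ and an admissible $H$. Cut the first $3LN$ samples into $N$ blocks of length $3L$. Write $z^{(j)},d^{(j)},e^{(j)}$ for the signals on block $j$, indexed by $0\le t<3L$. For a block signal $a$, define
\begin{align*}
(\F a)_\ell&=\frac1{\sqrt L}\sum_{t=L}^{2L-1}e^{-i(\omega+2\pi\ell/L)t}a_t,&&|\ell|\le3K,\\
(\F' a)_\ell&=\frac1{\sqrt{3L}}\sum_{t=0}^{3L-1}e^{-i(\omega+2\pi\ell/(3L))t}a_t,&&|\ell|\le9K .
\end{align*}
Both maps have orthonormal rows, since $L\ge8K$. Form the data and instrument matrices
\[
Z=\frac{[\F z^{(1)},\dots,\F z^{(N)}]}{\sigma\sqrt N},\qquad
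W=\frac{[\F' d^{(1)},\dots,\F' d^{(N)}]}{\sigma\sqrt N}.
\]
A vector $r=(r_\ell)_{|\ell|\le3K}$, with $r_\ell\in\Cb^q$, is a candidate linear relation among the Fourier coefficients of the data. We score it by the correlation of its residual with the instruments and by the size of the residual:
\[
\Qc(r)=\|r^*ZW^*\|^2+\epsilon^2\Ec(r)^2,\qquad \Ec(r)^2=\|r^*Z\|^2+2\|r\|^2/N .
\]
Define the Hermitian $q\times q$ matrix $S$ by $\lambda^*S\lambda=\min\{\Qc(r):r_0=\lambda\}$. It is a Schur complement of a positive definite matrix. Let $\hat P_H$ project onto the span of $m$ leading eigenvectors of $S$, and let $\rho_H$ be $17$ times the square root of its $p$-th smallest eigenvalue.

It remains to choose the scale at $\omega$. Let $H_0$ be the smallest admissible scale such that
\[
\|\hat P_H-\hat P_{H'}\|\le\rho_H+\rho_{H'}\quad\text{for all admissible }H,H'\ge H_0 .
\]
Set $\hat P(\omega)=\hat P_{\hat H}$, where $\hat H$ minimizes $\rho_H$ over admissible $H\ge H_0$. If no scale is admissible, output any orthogonal projector of rank $m$. Outside $\Omega$, use the nearest point of $\Omega$. In total there are $O(T\log T)$ Schur complements and eigendecompositions of matrices of size at most $T$.

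\subsection{Proof of Theorem~\ref{thm:main}}

The following notion replaces the usual condition numbers. It measures how long one must watch the system to see its response at a given frequency.

\begin{definition}[Resolution time]\label{def:tau}
A frequency $\omega$ is \emph{resolved at scale $H$} if there are linear maps $\mu\mapsto g^\mu$ from $\Gc(\omega)$ to $\Bc_H^0$ and $\lambda\mapsto h^\lambda$ from $\Gc(\omega)^\perp$ to $\Bc_H^\perp$ such that
\[
\widehat{g^\mu}(\omega)=\mu,\qquad \|g^\mu\|\le\frac{2\|\mu\|}{\sqrt H},\qquad
\widehat{h^\lambda}(\omega)=\lambda,\qquad \|h^\lambda\|\le\frac{2\|\lambda\|}{\sqrt H}.
\]
Let $\tau(\omega)$ be the smallest such scale, or $\infty$ if there is none.
\end{definition}

\begin{lemma}[Most frequencies are resolved]\label{lem:tau}
\leavevmode
\begin{enumerate}
\item[(i)] A frequency $\omega$ is resolved at every scale $H\ge\tau(\omega)$. For such $H$ and all $\omega'$, we have $\|P(\omega')-P(\omega)\|\le2H|\omega'-\omega|$.
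\item[(ii)] For each scale $H\le T$, the fraction of $\omega\in\Omega$ with $\tau(\omega)>H$ is at most $3n/H$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tau}. For admissible $H$, define the local noise level
\[
\Phi_H(\omega)=\frac1N\big\|[\F e^{(1)},\dots,\F e^{(N)}]\big\|^2 ,
\]
and put $\Phi_H=0$ for the other scales. The central step is the next lemma, which is proved in Section~\ref{sec:local}.

\begin{lemma}[Error at one frequency]\label{lem:local}
Under Assumptions~\ref{ass:d} and~\ref{ass:info}, with probability at least $1-3\delta/4$, every $\omega\in\Omega$ and every admissible $H\ge\tau(\omega)$ satisfy
\[
\|\hat P_H-P(\omega)\|\le\rho_H,\qquad
\rho_H^2\lesssim qK^4\,\frac HT\Big(1+\frac{\Phi_H(\omega)}{\sigma^2}\Big).
\]
\end{lemma}

We work on this event and first show that
\begin{equation}\label{eq:pointwise}
\|\hat P(\omega')-P(\omega')\|^2\lesssim qK^4\,\frac HT\Big(1+\frac{\Phi_H(\omega)}{\sigma^2}\Big)
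\quad\text{if }\ \tau(\omega)\le H\le\frac D{6K},
\end{equation}
where $H$ is a scale and $\omega$ is the point of $\Omega$ used for $\omega'$.

If $H$ is not admissible, then $\epsilon>1/8$. This gives $qK^3H/T\gtrsim1$, while the left side is at most one. If $H$ is admissible, Lemma~\ref{lem:local} gives $H_0\le\tau(\omega)$, and hence
\[
\|\hat P(\omega)-P(\omega)\|\le\rho_{\hat H}+2\rho_H\le3\rho_H .
\]
By Lemma~\ref{lem:tau}(i), passing to $\omega'$ adds at most $\min(1,2\pi H/T)\lesssim\sqrt{H/T}$. This proves \eqref{eq:pointwise}.

\nbf{Part (a).} Fix a deterministic value of $K$, a frequency and an admissible scale. Then $(6K+1)q\le N$. For complex unit vectors $\alpha$ and $\beta$, the real part of $\alpha^*[\F e^{(1)},\dots,\F e^{(N)}]\beta$ is a linear form in $e$ of norm at most one. It exceeds $5s\sqrt N$ with probability at most $e^{-25N/2}$. The spectral norm is at most twice the maximum of these forms over a pair of $1/4$-nets, which gives at most $9^{4N}$ forms. Hence $\Phi_H(\omega)\le100s^2$ except with probability $e^{-N}\le e^{-K}$.

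The realized $K$ is at least $K_0=\lceil3\log(3qT/\delta)\rceil\ge6$, and there are at most $T^2$ pairs $(\omega,H)$ for each $K$. Since
\begin{equation}\label{eq:union}
\sum_{K\ge K_0}6T^2e^{-K}\le\delta/4 ,
\end{equation}
the bound on $\Phi_H$ holds for the realized $K$ and all pairs, except with probability $\delta/4$.

Apply \eqref{eq:pointwise} with $H=\tau(\omega)$ if $\tau(\omega)\le D/(6K)$, and bound the error by one otherwise. In both cases,
\[
\|\hat P(\omega')-P(\omega')\|^2\lesssim\min(\tau(\omega),T)\left[\frac{qK^4}T\Big(1+\frac{s^2}{\sigma^2}\Big)+\frac KD\right].
\]
Moreover $\min(\tau,T)\le4+\sum_{H<T}H\,\mathbf 1\{\tau>H\}$, where the sum runs over scales. By Lemma~\ref{lem:tau}(ii), its average over $\Omega$ is at most $4+3n\log_2T\lesssim nK$. This proves (a).

\nbf{Part (b).} Bound the spectral norm by the Frobenius norm and apply Parseval's identity on $\Omega$. As $NL\ge T/6$ for admissible scales,
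\[
\frac1T\sum_{\omega\in\Omega}\Phi_H(\omega)\le\frac{6K+1}{NL}\|e\|^2\le42K\bar e^2 .
\]
Let $\Lambda=qK^5(1+\bar e^2/\sigma^2)/T$. By \eqref{eq:pointwise} and Lemma~\ref{lem:tau}(ii), every scale $H\le D/(6K)$ satisfies $\Lc(\hat P)\lesssim n/H+H\Lambda$. Take the largest scale not exceeding $H^\circ=\min(\sqrt{n/\Lambda},D/(6K))$. This yields
\[
\Lc(\hat P)\lesssim n/H^\circ\le\sqrt{n\Lambda}+6Kn/D .
\]
If $H^\circ<4$, the same bound follows from $\Lc(\hat P)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{sec:local}

We use two supporting lemmas. The first is the only property of the policy that the proof needs, apart from causality. Let $\Hc_j$ be the $\sigma$-field generated by $\xi,d^{(1)},\dots,d^{(j)}$.

\begin{lemma}[Invisible excitation]\label{lem:invisible}
Fix a block length $3L\le D$. Let $O$ be a deterministic real matrix with orthonormal columns in $\Bc_{3L}^0$. Let $\Hc_j^-$ be generated by $\Hc_{j-1}$ and $(I-OO^\top)d^{(j)}$. Then $z^{(j)}-OO^\top d^{(j)}$ is $\Hc_j^-$-measurable, and $O^\top d^{(j)}/\sigma$ is a standard Gaussian vector independent of $\Hc_j^-$.
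\end{lemma}

\begin{proof}
Fix $\xi$ and the excitation before block $j$. This fixes the initial state of the block. Since $3L\le D$, it also fixes $\mathcal I_t$ and $(w_t,v_t)$ throughout the block. Thus $z^{(j)}=\mathcal Z(d^{(j)})$ for a fixed map $\mathcal Z$.

Replace $d^{(j)}$ by $d^{(j)}+g$, where $g=(g^u,g^y)\in\Bc_{3L}^0$ is real. Suppose that the inputs before time $t$ have changed by $g^u$. Then $y_t$ changes by $g_t^y$, and so does $\nu_t$. The measurement $y_t-\nu_t$ is unchanged, as are the earlier ones. The policy therefore issues the same command, and $u_t$ changes by $g_t^u$. By induction, $\mathcal Z(d^{(j)}+g)=\mathcal Z(d^{(j)})+g$.

Taking $g=-OO^\top d^{(j)}$ proves the first claim. The second holds because orthogonal components of $d^{(j)}$ are independent.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Fix $K\ge6$ and $N$ with $\epsilon=12K\sqrt{q/N}\le1/8$. Let $k\le38Kq$ and $k'\le7Kq$. In a given filtration, let $\psi_j\in\Cb^{k'}$ be predictable, and let $\varepsilon_j\sim\mathcal N(0,I_k)$ be adapted and independent of the past. Put $\Psi=[\psi_1,\dots,\psi_N]/\sqrt N$ and $X=[\varepsilon_1,\dots,\varepsilon_N]/\sqrt N$. With probability at least $1-3e^{-K}$, both of the following hold.
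\begin{enumerate}
\item[(i)] The singular values of $X$ lie in $[1-\epsilon,1+\epsilon]$.
\item[(ii)] If $1+\sum_j\|\psi_j\|^2\le e^K$, then $\|r^*\Psi X^\top\|^2\le\epsilon^2\big(\|r^*\Psi\|^2+2\|r\|^2/N\big)$ for all $r\in\Cb^{k'}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:conc}. We will show that a false relation always has a large score, because its residual contains the invisible excitation, and that true relations have small scores.

\nbf{Preparations.} Fix a deterministic $K\ge K_0$, a frequency $\omega\in\Omega$ and an admissible $H\ge\tau(\omega)$. Let $f$ be the $K$-fold convolution of the sequence $(e^{i\omega t}/H)_{0\le t<H}$. It is supported on $[0,K(H-1)]$ and satisfies $\sum_t|f_t|=1$, $\widehat f(\omega)=1$, and
\begin{equation}\label{eq:filter}
|\widehat f(\omega+\theta)|\le\Big(\frac\pi{H|\theta|}\Big)^K\le e^{-K}\qquad\text{for }3\pi/H\le|\theta|\le\pi .
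\end{equation}
All Fourier frequencies of the two windows that are omitted by $\F$ or $\F'$ lie in this range.

Let $\chi=(e^{i\omega t})_{0\le t<2L}$. For $\mu\in\Gc(\omega)$, define the \emph{probe} $a^\mu=L^{-1/2}f*\chi*g^\mu$. It is a combination of shifts of $g^\mu$ within the block, so $a^\mu\in\Bc_{3L}^0$. The sequence $f*g^\mu$ is supported in $[0,L)$ and has transform $\mu$ at $\omega$. Therefore $a^\mu_t=L^{-1/2}e^{i\omega t}\mu$ for $L\le t<2L$. Also $\sum_t\|g_t^\mu\|\le2\|\mu\|$, so $L^{-1/2}\|\chi*g^\mu\|\le3\|\mu\|$. For unit $\mu$ and every $r$, Parseval's identity and \eqref{eq:filter} now give
\begin{equation}\label{eq:probe}
r^*\F a^\mu=r_0^*\mu,\qquad \|a^\mu\|\le3,\qquad \|(I-\F'^*\F')a^\mu\|\le3e^{-K}.
\end{equation}

For $\lambda\in\Gc(\omega)^\perp$, define the \emph{relation} $c^\lambda_t=\sqrt L\,e^{i\omega L}(f*h^\lambda)_{t-L}$. It lies in $\Bc_{3L}^\perp$ and is supported in $[L,2L)$. For unit $\lambda$ we have $\sqrt L\|h^\lambda\|\le3\sqrt K$, and so
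\begin{equation}\label{eq:relation}
(\F c^\lambda)_0=\lambda,\qquad\|c^\lambda\|\le3\sqrt K,\qquad\|(I-\F^*\F)c^\lambda\|\le3\sqrt Ke^{-K}.
\end{equation}

We apply Lemma~\ref{lem:conc} twice. First, let the columns of $O$ be an orthonormal basis of the real span of the real and imaginary parts of the probes. There are at most $2m$ columns. Put
\[
\varepsilon_j=O^\top d^{(j)}/\sigma,\qquad \psi_j=\F(z^{(j)}-OO^\top d^{(j)})/\sigma .
\]
By Lemma~\ref{lem:invisible}, the hypotheses hold with $\Hc_j^-$ as the past at step $j$. The resulting matrices satisfy
\begin{equation}\label{eq:split}
Z=\F OX+\Psi .
\end{equation}

Second, let the columns of $O'$ be an orthonormal basis of the real span of the real and imaginary parts of the columns of $\F'^*$. There are at most $38Kq$ columns. Write $c^\lambda=3\sqrt K\,U\lambda$, where the matrix $U$ vanishes on $\Gc(\omega)$, so that $\|U\|\le1$. Put
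\[
\varepsilon_j'=O'^\top d^{(j)}/\sigma,\qquad\psi_j'=U^*z^{(j)}/\sigma .
\]
The columns of $U$ lie in $\Bc_{3L}^\perp$. Hence $\psi_j'$ depends only on the disturbances in block $j$, and it is $\Hc_{j-1}$-measurable. Call the resulting matrices $X'$ and $\Psi'$. Since $W=\F'O'X'$, every row vector $y$ satisfies $\|yW^*\|\le\|yX'^\top\|$.

By \eqref{eq:union}, the conclusions of both applications hold for all $K\ge K_0$, $\omega$ and $H$, except with probability $\delta/4$. By Markov's inequality, $\|d\|^2\le2\sigma^2qT/\delta$ except with probability $\delta/2$. We work on the intersection of these events and take the realized $K$ of \eqref{eq:K}. Then
\begin{equation}\label{eq:size}
(\|z\|+\|d\|)/\sigma\le\Gamma/3,\qquad e^K\ge\Gamma^3 .
\end{equation}
In particular, the condition in Lemma~\ref{lem:conc}(ii) holds in both applications.

\nbf{Step 1: false relations have large scores.} Take any $r$, and put
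\[
\alpha=r^*\F O,\qquad\beta=(\|r^*\Psi\|^2+2\|r\|^2/N)^{1/2}.
\]
By \eqref{eq:split}, $r^*Z=\alpha X+r^*\Psi$. Lemma~\ref{lem:conc} and $\epsilon\le1/8$ give
\[
\Ec(r)^2\ge(1-\epsilon)^2\|\alpha\|^2+\beta^2-2\epsilon\|\alpha\|\beta\ge\tfrac12(\|\alpha\|^2+\beta^2).
\]
Since $\|XX^\top-I\|\le3\epsilon$, it follows that
\begin{equation}\label{eq:alpha}
\|r^*ZX^\top-\alpha\|\le3\epsilon\|\alpha\|+\epsilon\beta\le5\epsilon\,\Ec(r).
\end{equation}

The learner does not know $X$, but the combinations of its rows that we need are almost combinations of the instruments. Let $a=a^\mu$ for a unit $\mu\in\Gc(\omega)$, so that $OO^\top a=a$. The $j$-th entry of $X^\top O^\top a-W^*\F'a$ is $(d^{(j)})^\top(I-\F'^*\F')a/(\sigma\sqrt N)$. By \eqref{eq:probe} and \eqref{eq:size},
\[
\|X^\top O^\top a-W^*\F'a\|\le\Gamma e^{-K}/\sqrt N\le\epsilon .
\]
Moreover $\alpha O^\top a=r^*\F a=r_0^*\mu$. Combining these facts with \eqref{eq:alpha},
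\[
|r_0^*\mu|\le|r^*ZX^\top O^\top a|+15\epsilon\,\Ec(r)\le3\|r^*ZW^*\|+16\epsilon\,\Ec(r)\le17\sqrt{\Qc(r)} .
\]
Thus $\|P(\omega)\lambda\|\le17\sqrt{\lambda^*S\lambda}$ for every $\lambda\in\Cb^q$. Taking $\lambda$ in the range of $I-\hat P_H$ gives
\[
\|\hat P_H-P(\omega)\|=\|P(\omega)(I-\hat P_H)\|\le\rho_H .
\]

\nbf{Step 2: true relations have small scores.} Take a unit $\lambda\in\Gc(\omega)^\perp$, and let $c=c^\lambda$ and $r=\F c$. Then $r_0=\lambda$ and $\|r\|\le3\sqrt K$. Since $z-e\in\Bc_T$, the row vector $y=3\sqrt K\lambda^*\Psi'$ has entries
\[
y_j=\frac{c^*z^{(j)}}{\sigma\sqrt N}=\frac{c^*e^{(j)}}{\sigma\sqrt N}.
\]
Replace $c$ by $\F^*r$ in either expression. By \eqref{eq:relation}, \eqref{eq:size} and $\|e\|\le\|z\|$, this changes $y$ by at most $\epsilon$ in norm. Hence
\[
\|r^*Z-y\|\le\epsilon,\qquad \|y\|\le3\sqrt{K\Phi_H(\omega)}/\sigma+\epsilon .
\]
The second application of Lemma~\ref{lem:conc} gives $\|W\|\le1+\epsilon$ and
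\[
\|yW^*\|\le\epsilon(\|y\|^2+18K/N)^{1/2}\le\epsilon(\|y\|+1).
\]
Therefore $\|r^*ZW^*\|\le\epsilon(\|y\|+3)$ and $\Ec(r)\le\|y\|+2$, so that
\[
\lambda^*S\lambda\le\Qc(r)\lesssim\epsilon^2K\big(1+\Phi_H(\omega)/\sigma^2\big).
\]
This holds on a subspace of dimension $p$, so it bounds the $p$-th smallest eigenvalue of $S$. Finally, $N\ge T/(12KH)$ gives $\epsilon^2\lesssim qK^3H/T$. \qed

\section{Lower bounds}\label{sec:lower}

Fix $s\ge\sigma$. An \emph{instance} consists of a system of order at most $n$, a policy and disturbances that satisfy Assumptions~\ref{ass:d} and~\ref{ass:info} and $\E b_z^2\le20qs^2$. We consider three minimax risks of the form $\inf_{\hat P}\sup\E\Lc(\hat P)$:
\begin{itemize}
\item $\Rc_{\rm sg}$, over instances whose effective noise is $s$-sub-Gaussian;
\item $\Rc_{\rm pw}$, over instances with $\E\bar e^2\le s^2$;
\item $\Rc_{\rm in}$, defined like $\Rc_{\rm sg}$ but with $\nu_t=0$ and $D=T$.
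\end{itemize}
The estimator is not told the law of the noise.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $T\ge8$, $s\ge\sigma$ and $n>\lceil\log_2T\rceil$. Then
\begin{align}
\Rc_{\rm sg}&\gtrsim\min\Big(1,\frac{s^2}{\sigma^2}\frac{nq}T\Big)+\frac{\min(1,n/D)}{(\log T)^{5/2}},\label{eq:lba}\\
\Rc_{\rm pw}&\gtrsim\min\Big(1,\frac s\sigma\sqrt{\frac{nm}T}\Big)+\frac{\min(1,n/D)}{(\log T)^{5/2}},\label{eq:lbb}\\
\Rc_{\rm in}&\gtrsim(\log T)^{-3/2}.\label{eq:lbc}
\end{align}
These bounds already hold for stable systems, linear time-invariant policies and Gaussian noise.
\end{theorem}

To compare with Theorem~\ref{thm:main}, take $\delta=1/T$. By Markov's inequality, $K\lesssim\log(qTs/\sigma)$ with probability at least $1-1/T$, and the loss never exceeds one. Under the conditions of Theorem~\ref{thm:lower}, we obtain
\[
\Rc_{\rm sg}=\tilde\Theta\left(\min\Big\{1,\ \frac{s^2}{\sigma^2}\frac{nq}T+\frac nD\Big\}\right),\qquad
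\Rc_{\rm pw}=\tilde\Theta\left(\min\Big\{1,\ \frac s\sigma\sqrt{\frac{nq}T}+\frac nD\Big\}\right),
\]
where the second identity requires $p\lesssim m$.

The bound \eqref{eq:lbc} gives an exponential separation. Let $m=p=1$, $s=\sigma$ and $D=T$. With input excitation alone, the risk is still of order at least $n^{-3/2}$ after $2^{n-1}$ samples. With two-sided excitation, $\tilde O(n^{5/2})$ samples suffice to go below that level.

\subsection{Proof of Theorem~\ref{thm:lower}}

All our instances have $x_0=0$ and $w=0$, so $e$ is the projection of $(0,v_t)_t$. We use a standard consequence of Pinsker's inequality \citep[Ch.~2]{tsybakov2009}: if two laws have Kullback--Leibler divergence at most $1/2$, then every test between them has average error probability at least $1/4$. In particular, two such instances force a risk of at least $1/16$ times their mean-square chordal distance.

\nbf{Preparations.} We construct a filter with $D$ notches and resonances that hide inside them. Let $k=\lceil\log_2T\rceil$, $a=1-1/k$ and $a'=1-1/(4kD)$. Define
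\[
\mathsf N(\zeta)=\Big(\frac{1-\zeta^{-D}}{1-a\zeta^{-D}}\Big)^k,\qquad
\Delta_0(\zeta)=\Big(\frac{1-a'}{\zeta-a'}\Big)^k .
\]
For $|\zeta|=1$ and $1-1/k\le c<1$, we have $|1-\zeta|\le\frac2{1+c}|1-c\zeta|$ and $(\frac2{1+c})^k\le2$. On the unit circle, therefore,
\[
|\mathsf N|\le\min\{2,(kD|1-\zeta|)^k\},\qquad|\Delta_0|\le\min\{1,2(4kD|1-\zeta|)^{-k}\}.
\]
In particular $|\mathsf N\Delta_0|\le2\cdot4^{-k}\le2/T^2$. In the other direction,
\[
|\Delta_0(e^{i\theta})|^2=\Big(1+\frac{a'|1-e^{i\theta}|^2}{(1-a')^2}\Big)^{-k}\ge\exp(-16k^3D^2\theta^2).
\]

Let $J$ be the largest odd integer not exceeding $\min(D,n/k)$, and put
\[
\Delta(\zeta)=\sum_{|\ell|\le(J-1)/2}\Delta_0(\zeta e^{-2\pi i\ell/D}).
\]
This function is real rational, strictly proper and stable, and its order is at most $Jk\le n$. From any point of the circle, the $(j+1)$-th nearest $D$-th root of unity is at angular distance at least $j\pi/D$. So the terms not centered at the nearest root contribute at most $\sum_{j\ge1}2(8kj)^{-k}<0.1$. Also, $\mathsf N$ is invariant under rotation by these roots. We conclude that
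\begin{equation}\label{eq:hidden}
|\Delta|\le1.1,\qquad|\mathsf N\Delta|\le2/T,\qquad\frac1{2\pi}\int_0^{2\pi}|\Delta|^2\,d\omega\gtrsim\frac J{Dk^{3/2}} .
\end{equation}
The last bound holds because $|\Delta|\ge1/2$ on $J$ disjoint arcs of half-length $1/(4Dk^{3/2})$.

In Cases 1 and 2 only the first input and the first output are active. The other outputs and commands are zero. The unknown parameter is $\theta\in\{0,1/2\}$.

\nbf{Case 1: the term $n/D$.} Let $y=\theta\Delta u+v$, with $v_t$ i.i.d.\ $\mathcal N(0,\sigma^2)$. The policy issues the command $(\mathsf N-1)\eta$. It uses only disclosed excitation, since $\mathsf N-1$ is a power series in $\zeta^{-D}$ with no constant term. Then $u=\mathsf N\eta$, and both instances belong to the classes that define $\Rc_{\rm sg}$ and $\Rc_{\rm pw}$. By \eqref{eq:hidden}, their divergence is
\[
\frac{\E\|\Delta\mathsf N\eta\|^2}{8\sigma^2}\le\frac1{2T}.
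\]
By \eqref{eq:chordal} and \eqref{eq:hidden}, their mean-square chordal distance is at least a constant times $J/(Dk^{3/2})\gtrsim\min(1,n/D)k^{-5/2}$. This gives the second terms of \eqref{eq:lba} and \eqref{eq:lbb}.

\nbf{Case 2: input excitation alone.} Use the functions $\mathsf N$ and $\Delta$ constructed for $D=1$. Then $J=1$ and $|\Delta|\le1$. Let
\[
y=\zeta^{-1}u+\theta\Delta y+\varepsilon,\qquad\varepsilon_t\ \text{i.i.d.}\ \mathcal N(0,\sigma^2/4).
\]
The transfer function $G_\theta=\zeta^{-1}/(1-\theta\Delta)$ is stable and has order at most $k+1\le n$. The measurement noise $v=(1-\theta\Delta)^{-1}\varepsilon$ is $\sigma$-sub-Gaussian. The policy issues the command $\zeta(1-1/\mathsf N)y$, which is causal and does not use $\eta$. In closed loop,
\[
y=\frac{\mathsf N}{1-\theta\mathsf N\Delta}(\zeta^{-1}\eta+\varepsilon),\qquad\zeta^{-1}u=(1-\theta\Delta)y-\varepsilon .
\]
Hence $\E y_t^2\le7\sigma^2$ and $\E u_t^2\le20\sigma^2$, so both instances belong to the class.

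The two laws differ only in the conditional mean of $y_t$ given the past, by $(\Delta y)_t/2$. With the expectation taken under $\theta=0$, their divergence is
\[
\frac{\E\|\Delta y\|^2}{2\sigma^2}\le\frac5{2T}\le\frac12 .
\]
Since $|G_\theta|\le2$ and $|G_{1/2}-G_0|\ge|\Delta|/3$, \eqref{eq:chordal} and \eqref{eq:hidden} prove \eqref{eq:lbc}.

\nbf{Case 3: the terms in $T$.} Take the zero policy, so that $u=\eta$. For a bandwidth $\vartheta\in(0,1]$ to be chosen, let
\[
c=\frac{1-\vartheta}{1+\vartheta},\qquad\phi=\frac{1-c}{1-c\zeta^{-1}},\qquad\mathsf B=\frac{\zeta^{-1}-c}{1-c\zeta^{-1}} .
\]
On the circle $|\phi|\le1$ and $|\mathsf B|=1$. The Laguerre functions $\phi\mathsf B^j$ are orthogonal in $L^2(d\omega/2\pi)$, with squared norm $\vartheta$. Since $\phi=(1+c\mathsf B)/(1+c)$, the functions $\varphi_j=\zeta^{-1}\phi^2\mathsf B^{2j}$ are also orthogonal, with squared norms in $[\vartheta/2,\vartheta]$.

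Let $n'=\lfloor(n-1)/2\rfloor$ and $G=\sum_{j=0}^{n'-1}\Theta_j\varphi_j$. The matrices $\Theta_j$ have independent uniform entries $\pm\beta$ in their first row and zeros elsewhere. Alternatively, all of them use the first column. Let $M$ be the number of signs, which is $n'm$ or $n'p$, and let $\alpha=M\beta^2$. A cascade realization, or its transpose, shows that $G$ has order at most $2n'+1\le n$. Each driven output carries an independent noise $s\vartheta^{-1/2}\phi\,\varepsilon$, where $\varepsilon$ is standard white Gaussian noise. Its variance is at most $s^2$.

Whitening by $\phi^{-1}$ shows that flipping one sign gives a divergence of at most $2\beta^2\vartheta^2\sigma^2T/s^2$. This is at most $1/2$ if
\[
\alpha\le\Lambda/\vartheta^2,\qquad\text{where }\Lambda=\frac{Ms^2}{4\sigma^2T}.
\]
Each sign is then misidentified with probability at least $1/4$. By Bessel's inequality, every estimator $\hat G$ supported on the same row or column satisfies
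\[
\E\,\frac1{2\pi}\int_0^{2\pi}\|\hat G-G\|^2\,d\omega\ge\frac{\vartheta\alpha}8 .
\]

Given $\hat P$, choose at each frequency the matrix $\hat G$ with that support and with norm at most one whose graph projector is nearest to $\hat P$. If $\|G\|\le1$, then \eqref{eq:chordal} gives $\|\hat G-G\|\le4\|\hat P-P\|$. Otherwise $\|\hat G-G\|^2\le4\|G\|^4$. Expanding the fourth moment in the signs gives
\[
\E\|G\|^4\le3(\E\|G\|^2)^2=3\alpha^2|\phi|^8\le3\alpha^2|\phi|^2 .
\]
Thus $\vartheta\alpha/8\le16\,\E\Lc(\hat P)+12\vartheta\alpha^2$. With $\alpha=\min(1/192,\Lambda/\vartheta^2)$ we obtain $\E\Lc(\hat P)\ge\vartheta\alpha/256$. All these instances satisfy $\E b_z^2\le(m+1)\sigma^2+ps^2$.

For \eqref{eq:lba}, take $\vartheta=1$, so that the noise is white, and use the longer of the row and the column. For \eqref{eq:lbb}, use the row and take $\vartheta=\min(1,\sqrt\Lambda)$. Only one output is then noisy, so $\E\bar e^2\le s^2$. \qed

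\section{Applications to safe learning with output feedback}\label{sec:safe}

Safe learning needs bounded excitation and an error bound that holds at every frequency. We provide both for systems with $(A,B)$ stabilizable and $(C,A)$ detectable.

Let $F$ be the LQR gain for the stage cost $\|u\|^2+\|Cx\|^2$. Let $F_o$ be the steady-state Kalman predictor gain for the noise covariances $BB^\top$ and $I$. We choose their signs so that $A+BF$ and $A+F_oC$ are stable. Let $1-\gamma$ be the larger of the two spectral radii, and call $\gamma$ the \emph{damping}. It is positive even when $A$ is unstable. These gains are used only in the analysis.

\begin{lemma}[Uniform resolution]\label{lem:damping}
For a stabilizable and detectable system, $\tau(\omega)\le\tau_*:=16n\log(16n)/\gamma$ for all $\omega$.
\end{lemma}

The proof is in Appendix~\ref{app:tau}. Let $\bar d=\sigma\sqrt{2\log(2qT/\delta)}$, and clip each entry of the excitation to $[-\bar d,\bar d]$. A robust controller can account for the clipped excitation by enlarging its disturbance sets, provided that its design remains feasible.

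\begin{corollary}\label{cor:safe}
Consider a stabilizable and detectable system under Assumption~\ref{ass:info}. Suppose that the policy satisfies its constraints and keeps $\|z_t\|\le b$ for every excitation with entries in $[-\bar d,\bar d]$. Let $\bar K$ be \eqref{eq:K} with $b$ in place of $b_z$, and suppose that $D\ge6\bar K\tau_*$. With clipped Gaussian excitation the constraints always hold, and with probability at least $1-2\delta$,
\[
\sup_\omega\|\hat P(\omega)-P(\omega)\|\lesssim\bar K^{5/2}\Big(1+\frac b\sigma\Big)\tau_*\sqrt{\frac qT}.
\]
If $e$ is $s$-sub-Gaussian, the right side can be replaced by $\bar K^2(1+s/\sigma)\sqrt{q\tau_*/T}$.
\end{corollary}

\begin{proof}
The clipped and unclipped experiments coincide except with probability $2qTe^{-\bar d^2/(2\sigma^2)}=\delta$. Apply \eqref{eq:pointwise} with $H=\tau(\omega)\le\tau_*$. For the first bound, use $\Phi_H\le\|e\|^2/N\le12KHb^2$. For the second, use the bound $\Phi_H\le100s^2$ from the proof of Theorem~\ref{thm:main}(a).
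\end{proof}

An adaptive safe controller may therefore learn from all but the most recent $6\bar K\tau_*$ samples. If an upper bound on $\tau_*$ is known, Lemma~\ref{lem:local} also supplies computable error radii $\rho_H$ on $\Omega$, at the admissible scales above that bound. They require no knowledge of the noise.

Closeness of frequency responses does not by itself imply that two systems share a stabilizing controller. The $\nu$-gap adds a winding number condition for this purpose. The following small-gain argument shows that no such check is needed when the true system has a stability margin. For a proper rational controller $u=\mathcal Cy$, let
\[
\Pi_{G,\mathcal C}=\begin{bmatrix}I\\G\end{bmatrix}(I-\mathcal CG)^{-1}\begin{bmatrix}I&-\mathcal C\end{bmatrix}.
\]
This is the projection onto the graph of $G$ along the subspace $\{u=\mathcal Cy\}$. We say that $\mathcal C$ \emph{stabilizes $G$ with gain $\kappa$} if $\Pi_{G,\mathcal C}$ is stable and has $H_\infty$ norm at most $\kappa$.

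\begin{proposition}\label{prop:design}
Suppose that some controller stabilizes $G$ with gain $\kappa$. Let $G'$ be a strictly proper rational model with $\sup_\omega\|P'(\omega)-P(\omega)\|\le\varepsilon$, and let $\mathcal C'$ stabilize $G'$ with gain $\kappa'$. If $\varepsilon\kappa(1+\kappa')<1$, then $\mathcal C'$ stabilizes $G$ with gain $\kappa'/(1-\varepsilon(1+\kappa'))$.
\end{proposition}

\begin{proof}
Let $\Pi$ and $\Pi'$ be the two given stable projections, and let $E=(I-\Pi')\Pi$. On the circle $E=(I-\Pi')(I-P')P\Pi$, so $\|E\|_\infty\le(1+\kappa')\varepsilon\kappa<1$. Hence $\Pi''=\Pi(I-E)^{-1}\Pi'$ is stable.

For $\mu\in\Gc(\omega)$ we have $\Pi'\mu=(I-E)\mu$, so $\Pi''\mu=\mu$. Also, $\Pi''$ vanishes on the kernel of $\Pi'$. Thus $\Pi''=\Pi_{G,\mathcal C'}$. Finally, if $\mu=\Pi''a$, then $\Pi'\mu=\Pi'a$ and $\|\mu\|\le\kappa'\|a\|+(1+\kappa')\varepsilon\|\mu\|$. Since $\kappa\ge1$, rearranging gives the stated gain.
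\end{proof}

\section{Conclusion}

We have shown that recorded Gaussian excitation on both sides of a controller allows a partially observed linear system to be identified with an error that depends on the controller only through the disclosure delay and the logarithm of the trajectory size. Under the conditions of Theorem~\ref{thm:lower}, and for sub-Gaussian noise at a fixed ratio to the excitation, the minimax mean-square chordal error is $\min\{1,n(m+p)/T+n/D\}$ up to logarithmic factors. Input excitation alone can require exponentially many samples.

Several questions remain: (i) computing a state-space model of order $n$ from $\hat P$ in polynomial time, (ii) sharpening the logarithmic factors and the constants, which we have neither optimized nor tested numerically, (iii) finding the dependence on $D$ when $n$ is smaller than $\log T$, and (iv) using the radii $\rho_H$ in a regret analysis of safe output-feedback control.

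\appendix
\section{Proofs of Lemmas~\ref{lem:tau} and~\ref{lem:damping}}\label{app:tau}

We first note that, for every $\omega$,
\begin{equation}\label{eq:ranges}
\widehat g(\omega)\in\Gc(\omega)\ \text{ for }g\in\Bc_H^0,\qquad
\widehat h(\omega)\in\Gc(\omega)^\perp\ \text{ for }h\in\Bc_H^\perp .
\end{equation}
Suppose that $e^{i\omega}$ is not an eigenvalue of $A$. The first claim follows by transforming the state equation, with $x_0=x_H=0$. The second holds because $(e^{i\omega t}\mu)_t\in\Bc_H$ for $\mu\in\Gc(\omega)$. The remaining frequencies follow by continuity.

\nbf{Proof of Lemma~\ref{lem:tau}.} (i) If $g^\mu$ works at scale $H$, then the concatenation $\frac12(g^\mu,e^{i\omega H}g^\mu)$ works at scale $2H$. The same holds for $h^\lambda$. For a unit $\mu\in\Gc(\omega)$, the vector $\widehat{g^\mu}(\omega')$ lies in $\Gc(\omega')$. Its distance from $\mu$ is at most $H|\omega'-\omega|\sum_t\|g_t^\mu\|\le2H|\omega'-\omega|$.

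(ii) Define the isometry $E_\omega\mu=(H^{-1/2}e^{i\omega t}\mu)_{0\le t<H}$, so that $E_\omega^*g=\widehat g(\omega)/\sqrt H$. Let $\Pi$ be the orthogonal projector onto $\Bc_H^0$, and let $Q(\omega)=E_\omega^*\Pi E_\omega$. Then $0\preceq Q\preceq I$, and the range of $Q$ lies in $\Gc(\omega)$ by \eqref{eq:ranges}. Hence $Q\preceq P$.

Since $H\le T$, the average of $E_\omega E_\omega^*$ over $\Omega$ is $I/H$. By \eqref{eq:dim},
\[
\frac1T\sum_{\omega\in\Omega}\tr(P-Q)=m-\frac{\dim\Bc_H^0}H\le\frac nH .
\]
So $\tr(P-Q)\le3/4$ outside a fraction $4n/(3H)$ of $\Omega$. At such a frequency $Q\succeq P/4$. With $Q^\dagger$ the pseudoinverse, put $g^\mu=H^{-1/2}\Pi E_\omega Q^\dagger\mu$. Then
\[
\widehat{g^\mu}(\omega)=\mu,\qquad\|g^\mu\|^2=\mu^*Q^\dagger\mu/H\le4\|\mu\|^2/H .
\]
The same argument, with $\Bc_H^\perp$ and $I-P$ in place of $\Bc_H^0$ and $P$, constructs $h^\lambda$. The total exceptional fraction is at most $8n/(3H)$. \qed

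\nbf{Proof of Lemma~\ref{lem:damping}.} We use normalized coprime factorizations \citep[Ch.~21]{zhou1996}. There are constant invertible matrices $V_1$ and $V_2$ such that, on the unit circle,
\begin{align*}
\mathsf S(\zeta)&=\left(\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}F\\C\end{bmatrix}(\zeta I-A-BF)^{-1}B\right)V_1,\\
\mathsf R(\zeta)&=V_2\left(\begin{bmatrix}0&I\end{bmatrix}+C(\zeta I-A-F_oC)^{-1}\begin{bmatrix}-B&F_o\end{bmatrix}\right)
\end{align*}
have orthonormal columns and orthonormal rows, respectively, with $\mathsf S\mathsf S^*=P$ and $\mathsf R^*\mathsf R=I-P$.

Let $k=\lceil\gamma^{-1}\log(16n)\rceil$. Let $A'$ be either $A+BF$ or $A+F_oC$, with eigenvalues $a_1,\dots,a_n$, and put $c(\zeta)=\prod_j(1-a_j^k\zeta^{-k})$. Since $|a_j|^k\le1/(16n)$, we have $15/16\le|c|\le e^{1/16}$ on the circle. The polynomial $\zeta^{nk}c(\zeta)$ is a multiple of the characteristic polynomial of $A'$. So $c(\zeta)(\zeta I-A')^{-1}$ is a polynomial in $\zeta^{-1}$ of degree at most $nk$ with no constant term.

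For $A'=A+BF$, take the coefficient sequence of $c(\zeta)\mathsf S(\zeta)\mathsf S(e^{i\omega})^*\mu/c(e^{i\omega})$. It is a trajectory whose state vanishes at times $0$ and $nk+1$, so it lies in $\Bc^0_{nk+1}$. Its transform equals $\mu$ at $\omega$ and has norm at most $1.2\|\mu\|$ everywhere.

For $A'=A+F_oC$, write $c\,\mathsf R=\sum_{j=0}^{nk}R_j\zeta^{-j}$. The filter $\mathsf R$ maps a noise-free trajectory to the observer error $V_2C(A')^tx_0$. By the Cayley--Hamilton theorem, $\sum_jR_jz_{nk-j}=0$ for all $z\in\Bc_{nk+1}$. Hence $(R_{nk-t}^*a)_{0\le t\le nk}$ lies in $\Bc_{nk+1}^\perp$ for every $a\in\Cb^p$. Choose $a=e^{ink\omega}\mathsf R(e^{i\omega})\lambda/\overline{c(e^{i\omega})}$. The transform of this sequence then equals $\lambda$ at $\omega$ and has norm at most $1.2\|\lambda\|$ everywhere.

Let $H$ be the smallest scale with $H\ge2(nk+1)$, so that $H\le8nk\le\tau_*$. Convolve both sequences with $(2e^{i\omega t}/H)_{0\le t<H/2}$. The results fit in a window of length $H$ and keep their transforms at $\omega$. For unit $\mu$ and $\lambda$, their norms are at most $1.2\sqrt{2/H}\le2/\sqrt H$. \qed

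\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

The singular values of a $k\times N$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{davidson2001}. Taking $t=\sqrt{2K}$ proves (i).

For (ii), let $\phi_j=(\operatorname{Re}\psi_j,\operatorname{Im}\psi_j)\in\R^{2k'}$ and $V=I+\sum_j\phi_j\phi_j^\top$. We use Theorem~1 of \citet{abbasi2011}. For predictable $\phi_j$ and adapted, conditionally $1$-sub-Gaussian scalars $\beta_j$, it states that with probability at least $1-\delta'$,
\[
\Big\|V^{-1/2}\sum_j\phi_j\beta_j\Big\|^2\le\log\det V+2\log(1/\delta').
\]
Apply it with $\beta_j=a^\top\varepsilon_j$, for $a$ in a $1/2$-net of the unit sphere of $\R^k$ with at most $5^k$ points, and with $\delta'=5^{-k}e^{-K}$. With probability at least $1-e^{-K}$,
\[
\Big\|V^{-1/2}\sum_j\phi_j\varepsilon_j^\top\Big\|^2\le4(\log\det V+2k\log5+2K).
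\]
If $1+\sum_j\|\psi_j\|^2\le e^K$, then $\log\det V\le2k'K$. The right side is then at most $56qK^2+494qK\le144qK^2=N\epsilon^2$.

Given $r$, define $\tilde r$ by $\tilde r^*=(r^*,ir^*)$. Then $\tilde r^*\phi_j=r^*\psi_j$ and $\tilde r^*V\tilde r=2\|r\|^2+N\|r^*\Psi\|^2$. Therefore
\[
N^2\|r^*\Psi X^\top\|^2\le N\epsilon^2\big(2\|r\|^2+N\|r^*\Psi\|^2\big),
\]
which proves (ii). \qed

\end{document}
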